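\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ent}{ent}

\title{Exact large deviation bounds for non-regular\\ quantum location shift families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop Bahadur's large deviation theory for quantum location shift families whose momentum has no exponential moment. These include all families whose support depends on the parameter. For pure states, in any dimension and for any compact decision space, we show that a rate function is attainable if and only if it satisfies the two-point fidelity inequality. This characterization fails as soon as one exponential moment is finite. For states of finite rank on the line, we prove that the quantum Chernoff bound is the exact exponent of interval estimation at every small width, and we compute both of Hayashi's slopes. The slope for interval estimation is always the larger. With finite Fisher information, the two slopes are given by the Wigner--Yanase and the SLD information. We also show that one auxiliary particle, however weakly it depends on the parameter, makes the Chernoff bound attainable in every continuous one-parameter quantum family.
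\end{abstract}

\section{Introduction}\label{s1}

Bahadur \cite{Ba} measured the accuracy of an estimator by the exponent of the probability that its error exceeds $\epsilon$. In a regular family the best exponent is $J\epsilon^2/2$ to leading order, where $J$ is the Fisher information. For families whose support moves with the parameter, Hayashi \cite{H06} replaced this slope by two quantities. The slope $\alpha_1$ describes interval estimation, where the estimator may depend on $\epsilon$. The slope $\alpha_2$ describes point estimation, where it may not. He bounded both by comparing two parameter values at a time, and gave a condition under which they differ.

A similar splitting occurs in regular quantum families \cite{H02}. There, however, the larger slope is reached only by estimators tuned to the true parameter. The paper \cite{H06} closes by asking for a common view of the two phenomena. We study the families in which both are present, namely quantum location shift families that are non-regular. Our estimators never depend on the true parameter.

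The basic question is whether two-point bounds are attained. Meyer et al.\ \cite[Theorem 13 and Corollary 15]{M} bounded the exponent of quantum interval estimation by the Chernoff divergence of the hardest pair, and obtained the exact rate for commuting states. For identifying one of finitely many states the hardest pair does give the exponent, as shown by Li \cite{Li} and, in infinite dimension, by Cheng and Liu \cite{CL}. When several states share a correct answer, as they do in estimation, this principle can fail \cite{MSW}. Work on non-regular quantum families has used other criteria. Tsuda and Matsumoto \cite{TM} bounded the mean square error, and Holevo \cite{Ho} found the limit distribution of the optimal covariant estimator for the rectangular wave function. We know of no earlier determination of the optimal exponents in these families.

We find that non-regularity is exactly what makes the two-point bounds attainable. For a pure location shift family, they are attained in every decision problem if and only if the momentum distribution violates Cram\'er's condition in every direction. The mechanism is as follows. Under this condition, a negligible fraction of the sample carries operators that sum to the identity and locate the parameter with superexponentially small error. They are not positive, so they do not form a measurement. Their norms are subexponential, however, and we show that this is enough to join solutions of the two-point problems into a single measurement.

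Section \ref{s2} recalls the known bounds, and Section \ref{s3} states the results. The converse parts are proved in Section \ref{s4}. Section \ref{s5} constructs the estimators, first for point estimation and then for interval estimation.

\section{Quantum Bahadur theory}\label{s2}

Let $\cH=L^2(\real^d)\otimes\mathcal K$, where $\mathcal K$ is a separable Hilbert space. Let $H$ be the momentum and $U_\theta=e^{-i\theta\cdot H}$ the shift. A state $\rho$ generates the \emph{location shift family} $\rho_\theta=U_\theta\rho U_\theta^*$, $\theta\in\real^d$. We write $f$ for the probability density of $H$ in the state $\rho$. A unit vector $\psi$ is identified with its pure state, and $\psi_\theta=U_\theta\psi$.

An estimator is a sequence $\vec M=\{M_n\}$ of positive operator valued measures (POVMs) on $\cH^{\otimes n}$. The law of the outcome $x$ in the state $\rho_\theta^{\otimes n}$ is denoted by $\Pr_\theta$. For a norm $\|\cdot\|$ on $\real^d$, put
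\[
\beta(\vec M,\epsilon):=\liminf_{n\to\infty}\frac{-1}{n}\log\sup_\theta{\Pr}_\theta\{\|x-\theta\|\ge\epsilon\},
\qquad \beta(\epsilon):=\sup_{\vec M}\beta(\vec M,\epsilon).
\]
For $d=1$ and a scale function $g$, the two slopes are
\[
\alpha_1:=\limsup_{\epsilon\to+0}\frac{\beta(\epsilon)}{g(\epsilon)},\qquad
\alpha_2:=\sup_{\vec M}\liminf_{\epsilon\to+0}\frac{\beta(\vec M,\epsilon)}{g(\epsilon)}.
\]
In \cite{H06} the worst case is taken over an $\epsilon$-neighborhood of one point. We take it over all $\theta$, which rules out any tuning to the true parameter.

We use the Chernoff divergence and the fidelity exponent
\[
C(\sigma,\tau):=\sup_{0<s<1}-\log\Tr\sigma^s\tau^{1-s},\qquad
\Delta(\sigma,\tau):=-2\log\|\sqrt\sigma\sqrt\tau\|_1 .
\]
For states, H\"older's inequality gives $C\le\Delta$, and equality holds for pure states. We abbreviate $C(t)=C(\rho,\rho_t)$ and $\Delta(t)=\Delta(\rho,\rho_t)$. Both functions are even.

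Three known inequalities are needed. First, by monotonicity of the fidelity, every measurement satisfies
\begin{equation}\label{fid}
e^{-n\Delta(\theta-\theta')/2}\le\int\sqrt{d{\Pr}_\theta\,d{\Pr}_{\theta'}} .
\end{equation}
Second, for positive matrices $\sigma,\tau$, not necessarily normalized, there is a projection $Q$ with
\begin{equation}\label{aud}
\Tr\sigma^{\otimes n}Q+\Tr\tau^{\otimes n}(I-Q)\le e^{-nC(\sigma,\tau)} ;
\end{equation}
see \cite{Au}. Third, let the states $\sigma,\tau$ have eigenvalues $p_i,q_j$ and eigenvectors $u_i,v_j$. Then the two error probabilities of any test between them have sum at least
\begin{equation}\label{ns}
\tfrac12\sum_{i,j}\min\{p_i,q_j\}\,|\langle u_i,v_j\rangle|^2 ,
\end{equation}
and for $n$-th tensor powers this quantity has exponent $C(\sigma,\tau)$. See \cite{NS}, and \cite{CL} for separable spaces. An estimator distinguishes any two parameters at distance at least $2\epsilon$, so we get the bound of \cite{M}:
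\begin{equation}\label{two}
\beta(\epsilon)\le C_\epsilon:=\inf_{\|t\|\ge2\epsilon}C(t).
\end{equation}

We also need a crude estimator. Measure the position of each copy. In each coordinate, fix a level in $(0,1)$ at which the quantile of the position distribution is unique, and subtract this quantile from the sample quantile. By Hoeffding's inequality, this \emph{quantile estimator} has the following property.
\begin{itemize}
\item[(Q)] For each $\delta>0$ there is $c>0$ such that, for large $n$ and all $\theta$, the error exceeds $\delta$ with probability at most $e^{-cn}$. This holds even if up to $cn$ outcomes are changed arbitrarily.
\end{itemize}
If no outcome is changed, the exponent tends to infinity with $\delta$, by the binomial tail bound.

Suppose that we spend $\eta n$ copies on this estimator and shift the other copies back by the result. The parameter then lies in a fixed closed ball $\Theta$ about $0$, except on an event whose exponent is positive, and is as large as we wish if $\Theta$ is large. We call this step \emph{confining} the parameter to $\Theta$.

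\section{Optimal rates and slopes}\label{s3}

Our non-regularity condition is
\begin{equation}\tag{H}\label{H}
\int e^{s\cdot p}f(p)\,dp=\infty\qquad\text{for all }s\in\real^d\setminus\{0\}.
\end{equation}
By Lemma \ref{supp} in Appendix \ref{B}, it holds unless the support of the position distribution is invariant under all translations along some line. For $d=1$ it therefore holds whenever this support is not $\real$, however smooth the state is.

Let $\Theta\subset\real^d$ be compact, and let $X$ be a compact metric space of decisions. A \emph{rate function} is a continuous map $b:\Theta\times X\to[0,\infty)$. We call $b$ \emph{attainable} if there are $X$-valued POVMs $M_n$ such that
\begin{equation}\label{att}
\sup_{\theta\in\Theta}\int e^{nb(\theta,x)}\,{\Pr}_\theta(dx)\le e^{o(n)} .
\end{equation}
In that case $\Pr_\theta(A)\le\exp(-n\inf_{x\in A}b(\theta,x)+o(n))$, uniformly in $\theta$ and $A$. Put
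\[
\Delta_b(\theta,\theta'):=\min_{x\in X}\bigl(b(\theta,x)+b(\theta',x)\bigr).
\]

\begin{thm}\label{t1}
Let $\rho$ be pure. If \eqref{H} holds, then a rate function $b$ is attainable if and only if
\begin{equation}\label{adm}
\Delta_b(\theta,\theta')\le\Delta(\theta-\theta')\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
If \eqref{H} fails, then some rate function satisfies \eqref{adm} and is not attainable.
\end{thm}

Thus, under \eqref{H}, no inequality involving three or more parameter values adds a restriction, whatever the dimension and the loss. The next theorem concerns a fixed width.

\begin{thm}\label{t2}
\begin{itemize}
\item[(a)] If $\rho$ is pure and satisfies \eqref{H}, then $\beta(\epsilon)=C_\epsilon$ for every $d$, every norm and every $\epsilon>0$.
\item[(b)] Let $d=1$, and let $\rho$ satisfy \eqref{H} and have nonzero eigenvalues $p_1,\dots,p_r$. Then $\beta(\epsilon)=C_\epsilon$ whenever
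\[
C_\epsilon\le R_0:=-r^{-1}\log(1-p_1\cdots p_r),
\]
and in particular for all small $\epsilon$.
\item[(c)] Let $\sigma_\theta$ be any trace-norm continuous family of states on a separable Hilbert space, indexed by a compact interval $\Theta$ of length at least $2\epsilon$. Let $\Gamma>0$ and $\phi(x)=\sqrt{2\Gamma}\,e^{-\Gamma x}1_{x>0}$. Then the optimal exponent for estimation from $\phi_\theta\otimes\sigma_\theta^{\otimes n}$ is
\[
\inf_{|\theta-\theta'|\ge2\epsilon}C(\sigma_\theta,\sigma_{\theta'}).
\]
For a location shift family $\sigma_\theta$, this also holds with $\Theta=\real$.
\end{itemize}
\end{thm}

For the slopes we take $d=1$ and make a scaling assumption as in \cite{H06}. We suppose that $g$ is increasing and continuous, that $g(0)=0$, and that for some $\kappa>0$
\begin{equation}\tag{R}\label{R}
\lim_{\epsilon\to+0}\frac{g(x\epsilon)}{g(\epsilon)}=x^\kappa\quad(x>0),\qquad
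\Delta_g:=\lim_{\epsilon\to+0}\frac{\Delta(\epsilon)}{g(\epsilon)}\in(0,\infty).
\end{equation}

\begin{thm}\label{t3}
Let $\rho$ have finite rank and satisfy \eqref{H} and \eqref{R}. Then $C_g:=\lim_{\epsilon\to+0}C(\epsilon)/g(\epsilon)$ exists, and
\[
\alpha_1=2^\kappa C_g,\qquad \alpha_2=\max\{1,2^{\kappa-1}\}\,\Delta_g .
\]
If $\int p^2f(p)\,dp=\infty$, then $C_g=\Delta_g$, so that $\alpha_1/\alpha_2=\min\{2,2^\kappa\}$. Otherwise we may take $g(\epsilon)=\epsilon^2$, and then
\[
\alpha_1=4I_{WY},\qquad\alpha_2=J/2 .
\]
Here $I_{WY}=\Tr\rho H^2-\Tr\sqrt\rho H\sqrt\rho H$ is the Wigner--Yanase information, and $J$ is the symmetric logarithmic derivative (SLD) Fisher information. In both cases $\alpha_1>\alpha_2$.
\end{thm}

The value $2^\kappa C_g$ is the quantum form of the upper bound $\overline\alpha_1$ of \cite{H06}. For pure states, condition \eqref{H} is also necessary for this bound to be attained.

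\begin{thm}\label{t4}
Let $\rho$ be pure and satisfy \eqref{R}. If \eqref{H} fails, even on one side only, then $\alpha_1<2^\kappa C_g$.
\end{thm}

Theorems \ref{t2}(c) and \ref{t4} show that one particle can change an exponent. Take $n$ copies of a Gaussian wave packet and a small $\epsilon$. Adding a single copy of $\phi_\theta$ raises the optimal exponent strictly, by an amount independent of $\Gamma$. Yet $\phi_\theta$ becomes independent of $\theta$ on compact sets as $\Gamma\to0$. A classical observation with density $|\phi_\theta|^2$ cannot do this, since on a compact parameter set these densities have a common nonzero minorant.

As an example, let $\psi=\sqrt{f_0}$, where $f_0$ is a density on an interval or a half line, as in \cite{H06}. Then $\Delta(t)$ is twice the relative R\'enyi entropy $I^{1/2}$ between $f_0$ and its shift by $t$. In terms of the limit $I_g^{1/2}$, which is studied in \cite{HR}, we obtain
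\[
\alpha_1=2^{\kappa+1}I_g^{1/2},\qquad \alpha_2=\max\{2,2^\kappa\}\,I_g^{1/2}.
\]
For the rectangular wave function $1_{[0,1]}$ and $\epsilon<1/2$, we get $\beta(\epsilon)=-2\log(1-2\epsilon)$. This is twice the best exponent available from position measurements.

\section{Proofs of converse parts}\label{s4}

The upper bounds in Theorem \ref{t2}(a), (b) are \eqref{two}, which also gives $\alpha_1\le2^\kappa C_g$. The existence of $C_g$ and the explicit values in Theorem \ref{t3} are in Lemma \ref{local} of Appendix \ref{B}. In Theorem \ref{t2}(c), the extra particle multiplies \eqref{ns} by the constant $|\langle\phi_\theta,\phi_{\theta'}\rangle|^2>0$, so the two-point bound is unchanged.

\begin{proof}[Proof of the converse parts of Theorem \ref{t1}]
By \eqref{fid}, \eqref{att} and the Schwarz inequality,
\[
e^{-n\Delta(\theta-\theta')/2}\le e^{-n\Delta_b(\theta,\theta')/2}\int\sqrt{e^{nb(\theta,x)}d{\Pr}_\theta\;e^{nb(\theta',x)}d{\Pr}_{\theta'}}\le e^{-n\Delta_b(\theta,\theta')/2+o(n)} .
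\]
Hence \eqref{adm} is necessary.

Now let $\rho=\psi$ and $\int e^{s\cdot p}f<\infty$ for some $s\ne0$. The vector $\psi_{zs}=e^{-izs\cdot H}\psi$ is nonzero and continuous on the strip $0\le\operatorname{Im}z\le1/2$, analytic inside, and bounded in norm by some $B\ge1$. Fix three disjoint closed intervals $I_1,I_2,I_3\subset[0,1]$ of positive length. Let $\Theta=\{ts:0\le t\le1\}$ and $X=\{1,2,3\}$. Choose the three functions $b(\cdot,x)$ with disjoint supports and with $b(ts,x)=R$ for $t\in I_x$. Then $\Delta_b=0$, so \eqref{adm} holds.

If $b$ is attainable, then $\|M_n(x)\psi_{ts}^{\otimes n}\|\le e^{-nR/2+o(n)}$ for $t\in I_x$. Let $\omega>0$ be the least harmonic measure of the three intervals, seen from $z_0=i/4$. The two-constants theorem gives
\[
\|\psi_{z_0s}\|^n\le\sum_x\|M_n(x)\psi_{z_0s}^{\otimes n}\|\le B^ne^{-n\omega R/2+o(n)} .
\]
This is false when $R$ is large.
\end{proof}

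\begin{proof}[Proof of the upper bound on $\alpha_2$]
We follow the argument of \cite[Lemma 4]{H02}. Suppose that $\beta(\vec M,\epsilon)\ge\alpha g(\epsilon)$ for all small $\epsilon$. For small $t>0$, cut $\real$ into $N$ pieces at the points $t/N,\dots,(N-1)t/N$. Applying \eqref{fid} to this partition and to the parameters $0$ and $t$, we get
\[
\Delta(t)\ge\alpha\min_{0\le i<N}\bigl(g(it/N)+g((N-1-i)t/N)\bigr).
\]
Divide by $g(t)$, let $t\to0$, and then let $N\to\infty$. The result is
\[
\Delta_g\ge\alpha\min_{0\le u\le1}(u^\kappa+(1-u)^\kappa)=\alpha\min\{1,2^{1-\kappa}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Reflecting $\psi$, or multiplying it by a plane wave, gives an equivalent problem. So we may assume that $\int e^{sp}f<\infty$ for some $s>0$ and that $0$ is a median of $f$. For $z=t+iy$ with $0\le y\le s$, put $\varphi(z)=\int e^{-izp}f(p)\,dp$. For $y\le s/2$ put $\Psi_z=\psi_z^{\otimes n}$, so that $\|\Psi_z\|^2=\varphi(2iy)^n$.

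\emph{Step 1: an analytic approximation of $\varphi^n$.} Suppose that a POVM has error probability at most $\delta>0$ at width $\epsilon$, for all $\theta$. Dilate it to a projection valued measure $E$, and put $e_\theta=E\{|x-\theta|\ge\epsilon\}\Psi_\theta$. Then $\|e_\theta\|^2\le\delta$. For $t\ge2\epsilon$ the vectors $\Psi_\theta-e_\theta$ and $\Psi_{\theta+t}-e_{\theta+t}$ are orthogonal, so
\[
\varphi(t)^n=\langle e_\theta,\Psi_{\theta+t}\rangle+\langle\Psi_\theta,e_{\theta+t}\rangle-\langle e_\theta,e_{\theta+t}\rangle .
\]
Average this over $\theta\in[-\Lambda,\Lambda]$, and shift $\theta$ by $t$ in the second term. For large $\Lambda$, the analytic function
\[
A(z):=\frac1{2\Lambda}\int_{-\Lambda}^\Lambda\bigl(\langle e_\theta,\Psi_{\theta+z}\rangle+\langle\Psi_{\theta-\bar z},e_\theta\rangle\bigr)\,d\theta
\]
then satisfies
\begin{equation}\label{Abd}
|A(z)|\le2\sqrt\delta\,\varphi(2iy)^{n/2},\qquad|\varphi(t)^n-A(t)|\le2\delta\quad(2\epsilon\le t\le3\epsilon).
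\end{equation}

\emph{Step 2: scaling.} Put $v(\epsilon)=\int\min\{1,\epsilon^2p^2\}f\,dp$ and $\mu_\epsilon=\epsilon\int_{|p|\le1/\epsilon}pf\,dp$. Then $\mu_\epsilon^2\le v(\epsilon)$ and $\epsilon^2=O(v(\epsilon))$. For independent $p,p'$ with density $f$, the median condition gives $\Pr\{|p|>u\}\le2\Pr\{|p-p'|>u\}$. Also $\min\{1,u^2\}\le7(1-u^{-1}\sin u)$. Hence
\[
v(\epsilon)\le\frac{14}{\epsilon}\int_0^\epsilon(1-|\varphi(t)|^2)\,dt=O(g(\epsilon)).
\]
Expand the exponential for $|p|\le1/\epsilon$, and note that $\int_{p>1/\epsilon}e^{4\epsilon p}f\,dp=O(\epsilon^2)$. This gives $\log\varphi(\epsilon z)=-i\mu_\epsilon z+O(g(\epsilon))$, uniformly on $\{|z|\le4,\ y\ge0\}$. So the harmonic functions
\[
h_\epsilon(z):=\bigl(\log|\varphi(\epsilon z)|-\mu_\epsilon y\bigr)/g(\epsilon)
\]
are uniformly bounded there for small $\epsilon$.

Put $a=2^{\kappa-1}\Delta_g$. By \eqref{R} and the monotonicity of $g$, we have $h_\epsilon(t)\to-a(t/2)^\kappa$ uniformly on $[1,3]$. Consider $h_\epsilon+a\operatorname{Re}(z/2)^\kappa$ on the half disc of radius $1$ about $2$. It is bounded, and it is $o(1)$ on the diameter. The harmonic measure of the arc is $O(y)$ for $|z-2|\le1/2$. Moreover $h_\epsilon(iy)$ is convex in $y$ and vanishes at $0$. So there is a constant $K>0$ such that, for $|z-2|\le1/2$ and $y\ge0$,
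\begin{equation}\label{hbd}
|h_\epsilon(z)+a(t/2)^\kappa|\le Ky+o(1),\qquad\tfrac12h_\epsilon(2iy)\le Ky .
\end{equation}

\emph{Step 3: a contradiction.} Suppose that $\alpha_1=2^\kappa C_g=2a$. Along a sequence $\epsilon\to0$, we can choose $n$ so that $N:=ng(\epsilon)\to\infty$ and Step 1 applies with $\delta=e^{-N(2a-o(1))}$. Put
\[
F_1(z)=e^{in\mu_\epsilon z}\varphi(\epsilon z)^n,\qquad F_2(z)=e^{in\mu_\epsilon z}A(\epsilon z).
\]
Then $N^{-1}\log|F_1|=h_\epsilon$, and \eqref{Abd} and \eqref{hbd} give $N^{-1}\log|F_2|\le-a+Ky+o(1)$.

Let $0<u\le1/4$. On the half disc of radius $2u$ about $2$, we have $N^{-1}\log|F_1-F_2|\le-a+K'u+o(1)$, with $K'$ independent of $u$. On the segment $[2,2+2u]$ the bound improves to $-2a+o(1)$.

Choose $k_0>0$ with $a(1-u/2)^\kappa\le a-k_0u$ for all such $u$. Put $\eta=\min\{1,k_0/(3K)\}$ and $z_0=2-u+i\eta u$. The harmonic measure $\omega>0$ of the segment, seen from $z_0$ in this half disc, does not depend on $u$. Fix $u$ with $K'u\le\omega a$. Up to $o(1)$, the values at $z_0$ satisfy
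\[
\frac{\log|F_1|}N\ge-a+\frac{2k_0u}3,\qquad\frac{\log|F_2|}N\le-a+\frac{k_0u}3,\qquad\frac{\log|F_1-F_2|}N\le-a,
\]
the last by the two-constants theorem. For large $N$ this contradicts the triangle inequality.
\end{proof}

\section{Optimal estimators and their slopes}\label{s5}

\subsection{Localizing states}

Let $\Theta\subset\real^d$ be compact. We call a sequence of families of unit vectors $\Phi_{n,\theta}$ \emph{localizing} if it has the following property. For every finite open cover $V_1,\dots,V_m$ of $\Theta$, all $\zeta,R>0$ and all large $n$, there are operators $T_j$ with
\begin{equation}\label{loc}
\sum_jT_j=I,\qquad\|T_j\|\le e^{\zeta n},\qquad\|T_j\Phi_{n,\theta}\|\le e^{-Rn}\quad(\theta\in\Theta\setminus V_j).
\end{equation}

\begin{lem}\label{lloc}
If $\psi$ satisfies \eqref{H}, then $\psi_\theta^{\otimes\lfloor\eta n\rfloor}$ is localizing for every $\eta>0$. The single particle $\Phi_{n,\theta}=\phi_\theta$ of Theorem \ref{t2}(c) is also localizing.
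\end{lem}

\begin{proof}
Since $\zeta$ and $R$ are arbitrary, we may take $\eta=1$. Let $f_n$ be the density of the total momentum. We use only the following fact: for all $\zeta,R',K>0$ and large $n$,
\begin{equation}\label{qi}
\int\bigl(f_n(p)-e^{\zeta n}f_n(p-q)\bigr)_+dp\le e^{-R'n}\qquad(|q|\le Kn).
\end{equation}
For $f_n=f^{*n}$ this is Lemma \ref{conv} of Appendix \ref{A}. For $\phi$ the density is Cauchy, and $f_n(p)/f_n(p-q)\le2+2q^2/\Gamma^2$.

We may assume that $\Phi_{n,\theta}=e^{-i\theta\cdot p}\sqrt{f_n(p)}\in L^2(\real^d)$. Indeed, these vectors have the same inner products as the original ones. So operators satisfying \eqref{loc} can be compressed to the closed span, transferred, and completed by adding the projection onto the orthogonal complement to $T_1$.

Embed $\Theta$ in a torus $(\real/\Lambda\mathbb Z)^d$. The compact sets $\Theta\setminus V_j$ have no common point. Hence the torus has a Borel partition $\{W_j\}$ with $W_j$ at positive distance from $\Theta\setminus V_j$. Let $\chi_j$ be the convolution of $1_{W_j}$ with the de la Vall\'ee Poussin kernel, the probability density proportional to $\prod_i\cos^{2N}(\pi\theta_i/\Lambda)$. Take $N$ to be a large fixed multiple of $n$. Then
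\[
\sum_j\chi_j=1,\qquad 0\le\chi_j\le e^{-2Rn}\ \text{ on }\Theta\setminus V_j .
\]
Also $\chi_j(\theta)=\sum_qc_{jq}e^{iq\cdot\theta}$ with $|c_{jq}|\le1$, where $q$ runs over $(2N+1)^d$ frequencies of size $O(n)$.

Let $G$ be the set of $p$ such that $f_n(p)\le2e^{\zeta n}f_n(p-q)$ for all these $q$. By \eqref{qi}, $\int_{G^c}f_n\le2(2N+1)^de^{-R'n}$, which is at most $e^{-4Rn}$ if $R'=5R$ and $n$ is large. Define
\[
(S_q\xi)(p):=1_G(p)\sqrt{f_n(p)/f_n(p-q)}\;\xi(p-q),
\]
with $0/0=0$. Then $\|S_q\|^2\le2e^{\zeta n}$ and $S_q\Phi_{n,\theta}=e^{iq\cdot\theta}1_G\Phi_{n,\theta}$. Put $T_j=\sum_qc_{jq}S_q$ for $j\ge2$, and $T_1=I-\sum_{j\ge2}T_j$. Then $T_j\Phi_{n,\theta}=\chi_j(\theta)1_G\Phi_{n,\theta}$, with the additional term $1_{G^c}\Phi_{n,\theta}$ when $j=1$. This proves \eqref{loc}.
\end{proof}

It is well known that operations on pure states can be described through their Gram matrices; see for example \cite{CJW}. The next lemma shows that the operators $T_j$ allow us to add $\gamma I$ to a Gram matrix before decomposing it.

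\begin{lem}\label{glue}
Let $T_1,\dots,T_m$ act on a Hilbert space $\mathcal F$, with $\sum_jT_j=I$. Let $\gamma>0$ satisfy $\gamma\sum_j\|T_j\|^2\le1/2$. Let $\Pi_1,\dots,\Pi_m$ be contractions on a Hilbert space $\mathcal D$, and suppose that the block matrix $O=[\Pi_j^*\Pi_k]$ has a finite decomposition
\begin{equation}\label{dec}
O+\gamma I=\sum_xO^x,\qquad O^x\ge0 .
\end{equation}
Then there is a POVM $\{M_x\}$ on $\mathcal F\otimes\mathcal D$ such that, for every unit vector $\Phi$ and every state $\sigma$,
\[
\sqrt{\Tr(\Phi\otimes\sigma)M_x}\le\sum_j\|T_j\Phi\|\Bigl(\sqrt{\Tr\sigma O^x_{jj}}+\|(I-\Pi_j)\sqrt\sigma\|_2\Bigr).
\]
\end{lem}

\begin{proof}
The map $Z\mapsto I-\gamma\sum_jT_j^*ZT_j$ is a strict contraction of $\{0\le Z\le I\}$ into itself. Let $Z$ be its fixed point, and put
\[
M_x':=\sum_{j,k}T_j^*ZT_k\otimes O^x_{jk}\ge0,\qquad S:=\sum_jT_j\otimes\Pi_j,
\]
\[
W:=\begin{pmatrix}Z^{1/2}S\\(I-Z)^{1/2}\end{pmatrix},\qquad W_0:=\begin{pmatrix}Z^{1/2}\\(I-Z)^{1/2}\end{pmatrix},
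\]
where $Z$ also stands for $Z\otimes I$. Then $W_0$ is an isometry. By \eqref{dec} and the fixed point equation,
\[
\sum_xM'_x=S^*ZS+I-Z=W^*W .
\]
Hence $W\xi\mapsto\bigoplus_x(M_x')^{1/2}\xi$ is isometric. Pulling back the coordinate projections gives a POVM $\{N_x\}$ on the closed range of $W$ with $W^*N_xW=M'_x$. Add the projection onto the orthogonal complement to one $N_x$, and put $M_x=W_0^*N_xW_0$. For every vector $\xi$,
\[
\|N_x^{1/2}W_0\xi\|\le\|(M_x')^{1/2}\xi\|+\|(S-I)\xi\| .
\]
Take $\xi$ to be the product of $\Phi$ and a purification of $\sigma$. The first term equals $\|(Z\otimes O^x)^{1/2}(T_j\xi)_j\|$, which is at most $\sum_j\|T_j\Phi\|(\Tr\sigma O^x_{jj})^{1/2}$. For the second term, use $S-I=\sum_jT_j\otimes(\Pi_j-I)$.
\end{proof}

We always apply Lemma \ref{glue} with a fixed cover, with operators satisfying \eqref{loc}, and with $\gamma=e^{-3\zeta n}$. Note that $O^x_{jj}\le2I$. So for any fixed $R>0$ and all large $n$, the outcome in the state $\Phi_{n,\theta}\otimes\sigma$ satisfies
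\begin{equation}\label{star}
{\Pr}_\theta(x)\le e^{3\zeta n}\max_{j:\,\theta\in V_j}\Bigl(\Tr\sigma O^x_{jj}+\|(I-\Pi_j)\sqrt\sigma\|_2^2\Bigr)+e^{-Rn}.
\end{equation}
All our covers consist of balls $V_j=\{\theta\in\Theta:|\theta-\theta_j|<\delta'\}$ with distinct centers $\theta_j\in\Theta$. Such a cover is \emph{fine} when $\delta'$ is small.

A state of finite rank yields localizing states at negligible cost.

\begin{lem}\label{extract}
Let $d=1$, and let $\rho$ have rank $r$ and satisfy \eqref{H}. There is a pure location shift family $\psi_\theta$ satisfying \eqref{H} with the following property. Let $\zeta>0$, let $\eta>0$ be small enough, and put $l=\lfloor\eta n\rfloor$. For large $n$ there is an operation on $\rho_\theta^{\otimes n}$, independent of $\theta$, that fails with probability at most $e^{-n(R_0-\zeta)}$. On success, its unnormalized output is bounded above by
\[
e^{\zeta n}\,\psi_\theta^{\otimes l}\otimes\rho_\theta^{\otimes(n-rl)} .
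\]
\end{lem}

\begin{proof}
The case $r=1$ is trivial. Otherwise let $\psi\in\cH^{\otimes r}$ be the normalized wedge product of the $r$ eigenvectors of $\rho$. If we regard the differences of the positions as internal coordinates, then $\psi_\theta=U_\theta^{\otimes r}\psi$ is a location shift family with momentum $H_1+\dots+H_r$.

Suppose that $\psi$ lies in the domain of $e^{s(H_1+\dots+H_r)/2}$ for some $s\neq0$. Contract the last $r-1$ factors of $\psi$ with any vector of bounded momenta. The result lies in the domain of $e^{sH/2}$. These contractions form a dense subspace of the finite-dimensional range of $\rho$, and hence all of it. This contradicts \eqref{H} for $\rho$. So $\psi$ satisfies \eqref{H}.

Divide the copies into $\lfloor n/r\rfloor$ blocks of size $r$, and measure the projection $A$ onto the antisymmetric subspace on each block. It commutes with $\rho_\theta^{\otimes r}$, and $A\rho_\theta^{\otimes r}=q\psi_\theta$ with $q=p_1\cdots p_r$. Move the first $l$ blocks with outcome $A$ to the front, and declare failure if there are fewer. For each choice of these $l$ positions, the unnormalized output is at most $\psi_\theta^{\otimes l}\otimes\rho_\theta^{\otimes(n-rl)}$. There are at most $\binom nl$ choices. The failure probability is at most $\binom nl(1-q)^{\lfloor n/r\rfloor-l}$. Both claims follow for small $\eta$.
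\end{proof}

\subsection{Exponential rates for point estimation}

Let $P$ be a projection on $\cH$ and let $0<\lambda<1/2$. On $\cH^{\otimes n}$ define the projections
\[
P_S:=P^{\otimes S^c}\otimes(I-P)^{\otimes S}\quad(S\subset\{1,\dots,n\}),\qquad P^{[\lambda]}:=\sum_{|S|\le\lambda n}P_S .
\]
For $P$ of rank one, such almost-product subspaces were used by Renner \cite{Re}. The sum has at most $e^{n\ent(\lambda)}$ terms, where $\ent$ is the binary entropy. The binomial tail bound gives
\begin{equation}\label{defect}
\Tr\sigma^{\otimes n}(I-P^{[\lambda]})\le2^n\bigl(\Tr\sigma(I-P)\bigr)^{\lambda n}.
\end{equation}

\begin{lem}\label{main}
Let $b$ be a rate function with $\min_xb(\theta,x)=0$ for all $\theta$, and let $R>0$ satisfy $b\le R$. Let $\sigma_\theta$ be a family of states. Suppose that for every $\zeta>0$, every sufficiently fine cover and all large $n$, there are contractions $\Pi_j$ with
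\begin{equation}\label{sep}
\bigl\|(I-\Pi_j)\sqrt{\sigma_\theta^{\otimes n}}\bigr\|_2^2\le e^{-Rn}\quad(\theta\in V_j),\qquad
\|\Pi_j^*\Pi_k\|^2\le e^{-n(\Delta_b(\theta_j,\theta_k)-\zeta)} .
\end{equation}
Let $\psi$ satisfy \eqref{H}, let $\eta>0$, and put $l=\lfloor\eta n\rfloor$. Then \eqref{att} holds for suitable measurements of $\psi_\theta^{\otimes2l}\otimes\sigma_\theta^{\otimes n}$.
\end{lem}

\begin{proof}
Fix $\omega>0$. Choose $\delta>0$ so that $|b(\theta,x)-b(\theta',x)|\le\omega$ whenever $|\theta-\theta'|\le\delta$. The first $l$ copies of $\psi_\theta$ serve as the localizing state.

On the other $l$ copies, consider the quantile estimator rounded to a finite $\delta/3$-net $Y\subset\Theta$. Call its POVM $\{N_y\}$, and let $c$ be the constant of (Q) for accuracy $\delta/3$. Choose $\lambda\le c$ with $\ent(\lambda)\le c/4$. If $P$ is the projection onto $\psi_\theta$ and $|y-\theta|>\delta$, then (Q) gives $\|N_y^{1/2}P_S\|^2\le e^{-cl}$ for $|S|\le\lambda l$. Therefore, for large $n$,
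\begin{equation}\label{rough}
\|N_y^{1/2}P^{[\lambda]}\|\le e^{-cl/4}\le e^{-c'n},\qquad c':=c\eta/5 .
\end{equation}

Now fix $\zeta\le\min\{\omega,c'/4\}$. Let $P_j$ be the projection onto $\psi_{\theta_j}$. Take a cover of radius at most $\delta$, so fine that \eqref{sep} holds and that $\psi_\theta^{\otimes l}$ has weight at most $e^{-Rn}$ outside $P_j^{[\lambda]}$ for $\theta\in V_j$. The latter is possible by \eqref{defect}. We shall apply Lemma \ref{glue} to $\tilde\Pi_j=P_j^{[\lambda]}\otimes\Pi_j$, with $O=[\tilde\Pi_j^*\tilde\Pi_k]$.

Let $B^y\ge0$ be the block matrix whose $(j,k)$ entry is $\tilde\Pi_j^*N_y\tilde\Pi_k$ if both $\theta_j$ and $\theta_k$ are within $\delta$ of $y$, and is $0$ otherwise. Put $E=O-\sum_yB^y$. Then
\[
E_{jk}=\Bigl(\sum\nolimits_y'P_j^{[\lambda]}N_yP_k^{[\lambda]}\Bigr)\otimes\Pi_j^*\Pi_k ,
\]
where the sum is over those $y$ that are farther than $\delta$ from $\theta_j$ or from $\theta_k$. By \eqref{rough} and \eqref{sep}, for large $n$,
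\[
\|E_{jk}\|\le|Y|\,e^{-c'n+\zeta n/2}e^{-n\Delta_b(\theta_j,\theta_k)/2}\le\frac\gamma m\,e^{-n\Delta_b(\theta_j,\theta_k)/2}.
\]

Let $x_{jk}=x_{kj}$ attain the minimum in $\Delta_b(\theta_j,\theta_k)$. For $j<k$, the last bound shows that
\[
\begin{pmatrix}\frac\gamma m e^{-nb(\theta_j,x_{jk})}I&E_{jk}\\ E_{kj}&\frac\gamma m e^{-nb(\theta_k,x_{jk})}I\end{pmatrix}\ge0 .
\]
Place this matrix in rows and columns $j,k$, and assign it to the decision $x_{jk}$. Subtracting all these matrices from $E+\gamma I$ leaves a block diagonal matrix with blocks between $0$ and $2\gamma I$. Assign its $j$-th block to $x_{jj}$, for which $b(\theta_j,x_{jj})=0$. Finally, assign $B^y$ to a decision $x$ with $b(y,x)=0$. For this decision, $B^y_{jj}\ne0$ implies $b(\theta_j,x)\le\omega$.

We have obtained a decomposition \eqref{dec}, over a finite set of decisions independent of $n$, with
\[
\|O^x_{jj}\|\le4e^{n(\omega-b(\theta_j,x))}.
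\]
By \eqref{star},
\[
{\Pr}_\theta(x)\le e^{3\zeta n}\bigl(4e^{n(2\omega-b(\theta,x))}+4e^{-Rn}\bigr)+e^{-Rn}.
\]
So the left side of \eqref{att} is at most $e^{6\omega n}$ for large $n$. It remains to let $\omega$ tend to $0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of the direct part of Theorem \ref{t1}]
Condition \eqref{adm} with $\theta=\theta'$ gives $\min_xb(\theta,x)=0$. Take $\sigma_\theta=\psi_\theta$ and $\Pi_j=P_j^{[\lambda]}$, where $P_j$ projects onto $\psi_{\theta_j}$. For $|S|,|S'|\le\lambda n$ we have
\[
\|(P_j)_S(P_k)_{S'}\|^2\le e^{-(1-2\lambda)n\Delta(\theta_j-\theta_k)}.
\]
By \eqref{adm} and the bound $\Delta_b\le2R$,
\[
\|\Pi_j\Pi_k\|^2\le\exp n\bigl(4\ent(\lambda)+4\lambda R-\Delta_b(\theta_j,\theta_k)\bigr).
\]
So the second condition of \eqref{sep} holds for small $\lambda$. The first then holds for fine covers, by \eqref{defect}. Lemma \ref{main} uses at most $(1+2\eta)n$ copies in all, and normalizing by this number costs a factor of at most $e^{2\eta Rn+O(1)}$ in \eqref{att}. Let $\eta$ tend to $0$ slowly with $n$.
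\end{proof}

\subsection{The slope for point estimation}

We prove that $\alpha_2\ge\max\{1,2^{\kappa-1}\}\Delta_g$. Fix a small $\eta>0$, and spend $\eta n$ copies to confine the parameter to a short interval $\Theta$ about $0$. The failure exponent of this step is a positive constant, so it does not affect the slope. From now on $n$ counts the remaining copies, which costs a factor $1-\eta$.

\emph{Finite variance.} By Lemma \ref{local}, the SLD $L$ at $0$ is bounded and $\rho_\theta$ is continuously differentiable in trace norm. If $\Theta$ is short, the mean $\Tr\rho_\theta L$ has derivative at least $(1-\eta)J$ on $\Theta$, and the variance of $L$ is at most $(1+\eta)J$. Measure $L$ on each copy, and output the point of $\Theta$ whose mean is closest to the sample mean. Bernstein's inequality gives the exponent
\[
\frac{(1-\eta)^2}{1+\eta}\cdot\frac J2\,\epsilon^2(1+O(\epsilon)).
\]
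Letting $\eta\to0$, we get $\alpha_2\ge J/2=2\Delta_g$. This is the usual SLD measurement; compare \cite{H02}.

\emph{Infinite variance.} Let $P_\theta$ be the projection onto the range of $\rho_\theta$, and put $\ell(t)=\Tr\rho(I-P_t)$. By Lemma \ref{local}, $\ell(t)\sim\Delta(t)$ as $t\to0$. Let $\nu$ be the least nonzero eigenvalue of $\rho$, and put $a=\eta\nu^2/2$ and $R=a\eta/8$. Take $X=\Theta$ and
\[
b(\theta,x):=(1-2\eta)\times\begin{cases}\Delta(x-\theta)&\kappa\le1,\\ \frac12\Delta(2(x-\theta))&\kappa>1.\end{cases}
\]
Choosing $x=\theta$ in the first case and the midpoint in the second, we get $\Delta_b(\theta,\theta')\le(1-2\eta)\Delta(\theta-\theta')$. So, if $\Theta$ is short enough, then $b\le R$ and
\[
\Delta_b(\theta,\theta')\le(1-\eta)\ell(\theta'-\theta),\qquad0<\ell(\theta'-\theta)\le a\qquad(\theta\ne\theta').
\]

We verify \eqref{sep} for $\sigma_\theta=\rho_\theta$. The case $j=k$ of its second condition is trivial. Write $P_j=P_{\theta_j}$, and for $k\ne j$ put
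\[
\ell_{jk}=\ell(\theta_k-\theta_j),\qquad G_{jk}=P_j(I-P_k)P_j/\ell_{jk}.
\]
Then $\Tr\rho_{\theta_j}G_{jk}=1$, and hence $0\le G_{jk}\le I/\nu$. Let $\bar G_{jk}$ be the average of $G_{jk}$ over the $n$ tensor factors. Define
\[
Y_j:=\sum_{k\ne j}e^{na(1-\eta-\bar G_{jk})},\qquad Q_j:=1\{Y_j\le1\},\qquad\Pi_j:=P_j^{[\lambda]}Q_j .
\]
For a fine cover, $\Tr\rho_\theta G_{jk}\ge1-\eta/2$ on $V_j$. From $e^{-u}\le1-u+u^2/2$ we then get
\[
\Tr\rho_\theta^{\otimes n}(I-Q_j)\le\Tr\rho_\theta^{\otimes n}Y_j\le m\,e^{n(-a\eta/2+a^2/(2\nu^2))}=m\,e^{-2Rn}.
\]
Together with \eqref{defect}, this gives the first condition of \eqref{sep}.

For the second, note that $P_jP_kP_j\le e^{-\ell_{jk}G_{jk}}$ and $\|\ell_{jk}G_{jk}\|\le1$. So, for $|S|,|S'|\le\lambda n$,
\[
(P_j)_S(P_k)_{S'}(P_j)_S\le e^{2\lambda n}e^{-n\ell_{jk}\bar G_{jk}}\le e^{2\lambda n}e^{-n(1-\eta)\ell_{jk}}(I+Y_j).
\]
The last step uses $e^{\ell_{jk}u}\le1+e^{au}$ for real $u$. It follows that
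\[
\|\Pi_k^*\Pi_j\|^2\le2\exp n\bigl(4\ent(\lambda)+2\lambda-(1-\eta)\ell_{jk}\bigr),
\]
which is the second condition for small $\lambda$.

Now apply Lemma \ref{extract} and then Lemma \ref{main}. Since $b$ and $\Theta$ do not depend on the parameters of Lemma \ref{extract}, we may let those parameters tend to $0$ slowly with $n$. We obtain one sequence of measurements that satisfies \eqref{att} outside a failure event of positive exponent.

Finally, take $\Theta$ so short that $\Delta(t)\ge(1-\eta)\Delta_g\,g(|t|)$ for $|t|\le2|\Theta|$. Since $g$ is increasing, the slope of our estimator is at least
\[
(1-\eta)^2(1-2\eta)\max\{1,2^{\kappa-1}\}\Delta_g .
\]
Letting $\eta\to0$ proves the formula for $\alpha_2$ in Theorem \ref{t3}.

\subsection{Exponential rates for interval estimation}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Let $0<R<C_\epsilon$. Use $\eta n$ copies to confine the parameter to a large ball $\Theta$, with failure exponent at least $R$. The closed set $\{t:\Delta(t)\le R\}$ lies in $\{\|t\|<2\epsilon\}$, and hence in $\{\|t\|\le2\epsilon'\}$ for some $\epsilon'<\epsilon$.

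Take $X=\Theta$, and choose a continuous $b$ with values in $[0,R]$ that equals $0$ for $\|x-\theta\|\le\epsilon'$ and $R$ for $\|x-\theta\|\ge\epsilon$. Then \eqref{adm} holds: use the midpoint if $\|\theta-\theta'\|\le2\epsilon'$, and $x=\theta$ otherwise. Theorem \ref{t1} gives $\beta(\epsilon)\ge(1-\eta)R$. Let $\eta\to0$ and $R\to C_\epsilon$.
\end{proof}

For mixed states we use the order of the real line.

\begin{lem}\label{cher}
Let $\sigma_\theta$ and $\Theta$ be as in Theorem \ref{t2}(c), with $\Theta$ compact, and let $\Phi_{n,\theta}$ be localizing. Then the optimal exponent for estimation from $\Phi_{n,\theta}\otimes\sigma_\theta^{\otimes n}$ is at least $\inf_{|\theta-\theta'|\ge2\epsilon}C(\sigma_\theta,\sigma_{\theta'})$.
\end{lem}

\begin{proof}
Let $R>0$ be less than the infimum. For fixed $s\in(0,1)$, the function $\Tr\sigma^s\tau^{1-s}$ is trace-norm continuous on pairs of positive operators. This follows from H\"older's inequality and $\|\sigma^s-\tau^s\|_{1/s}\le\|\sigma-\tau\|_1^s$; see \cite{An}. So the set of pairs with $C>R$ is open. By compactness there are $w\in(0,2\epsilon)$ and $u>0$ such that $C(\tau,\tau')>R$ whenever $|\theta-\theta'|\ge w$ and the positive operators $\tau,\tau'$ are within $2u$ of $\sigma_\theta,\sigma_{\theta'}$ in trace norm.

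Apply to each copy the channel $\sigma\mapsto P\sigma P+(\Tr\sigma(I-P))P/D$, where $P$ is a projection of finite rank $D$. For suitable $P$ it moves every $\sigma_\theta$ by at most $u$. From now on $\sigma_\theta$ denotes the output. Take a cover of radius less than $\epsilon-w/2$, so fine that
\[
\sigma_\theta\le\tau_j:=\sigma_{\theta_j}+uP/D\qquad(\theta\in V_j).
\]
Call $j$ and $k$ \emph{far} if $|\theta_j-\theta_k|>w$. For a far pair, \eqref{aud} applied to $\tau_j,\tau_k$ gives projections $Q_{jk}=I-Q_{kj}$ with $\Tr\sigma_\theta^{\otimes n}Q_{jk}\le e^{-Rn}$ for $\theta\in V_j$.

With $\gamma=e^{-3\zeta n}$ as before, put
\[
\mu:=\frac{\gamma}{4m^2},\qquad L_j:=\sum_{k\text{ far from }j}Q_{jk},\qquad\Pi_j:=1\{L_j\le\mu^2\}.
\]
For each ordered far pair $(j,k)$, let $v$ be the row with entry $\mu^{-1/2}Q_{jk}\Pi_j$ in position $j$, entry $\mu^{1/2}Q_{jk}\Pi_k$ in position $k$, and zeros elsewhere. Put $Y^{jk}=v^*v\ge0$, and let $Y$ be the sum of these block matrices. For far $j,k$,
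\[
Y_{jk}=\Pi_j(Q_{jk}+Q_{kj})\Pi_k=\Pi_j\Pi_k=O_{jk}.
\]
The diagonal blocks satisfy
\[
Y_{jj}=\mu^{-1}\Pi_jL_j\Pi_j+\mu\sum_{k\text{ far from }j}\Pi_jQ_{kj}\Pi_j\le2m\mu I .
\]
Since $Y\ge0$, we get $\|Y\|\le\sum_j\|Y_{jj}\|\le\gamma/2$. Thus $O+\gamma I-Y\ge\gamma I/2$, and this matrix vanishes at all far pairs. By Lemma \ref{band}, it is a sum of positive matrices $A^i$, where $A^i$ is supported on the indices $j$ with $\theta_j\in[\theta_i,\theta_i+w]$.

Assign $A^i$ to the estimate $\theta_i+w/2$, and $Y^{jk}$ to the estimate $\theta_k$. This is a decomposition \eqref{dec} with at most $2m$ outcomes. Suppose that $\theta\in V_j$ and $|x-\theta|\ge\epsilon$. Then $|x-\theta_j|>w/2$, so only matrices $Y^{jk}$ with first index $j$ contribute to $O^x_{jj}$. Hence $O^x_{jj}\le L_j/\mu$. Also $I-\Pi_j\le L_j/\mu^2$ and $\Tr\sigma_\theta^{\otimes n}L_j\le me^{-Rn}$. By \eqref{star}, the error probability is at most $e^{-n(R-10\zeta)}$ for large $n$. Since $\zeta$ and $R$ were arbitrary, the lemma follows.
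\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b), (c)]
For compact $\Theta$, part (c) follows from Lemmas \ref{lloc} and \ref{cher}. For a location shift family, first confine the parameter to a large interval. This uses an arbitrarily small fraction of the copies and has an arbitrarily large failure exponent.

For (b), confine the parameter in the same way, and then apply Lemmas \ref{extract}, \ref{lloc} and \ref{cher}. Letting the parameters of Lemma \ref{extract} tend to $0$ gives $\beta(\epsilon)\ge\min\{C_\epsilon,R_0\}$.
\end{proof}

\subsection{The slope for interval estimation}

By (Q) and \eqref{two}, $C(t)$ is bounded away from $0$ outside each neighborhood of $0$. Near $0$ we have $C(t)\sim C_g\,g(|t|)$, and $g$ is increasing. Hence Theorem \ref{t2}(b) gives
\[
\beta(\epsilon)=C_\epsilon\sim C_g\,g(2\epsilon)\sim2^\kappa C_g\,g(\epsilon)\qquad(\epsilon\to+0).
\]
This completes the proof of Theorem \ref{t3}.

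\section{Conclusion}

For pure location shift families satisfying \eqref{H}, we have determined all attainable rate functions. For states of finite rank on the line, we have determined the exponent at every small width and both slopes. The condition \eqref{H} cannot be weakened, either in Theorem \ref{t1} or, for pure states, in the formula for $\alpha_1$.

These results bear on the comparison raised in \cite{H06}. The Kubo--Mori--Bogoljubov slope of \cite{H02} is attained at one parameter value at a time. In the families treated here, interval estimation always has a larger slope than point estimation, and the gain is attained uniformly in the parameter, as in the classical examples of \cite{H06}. One pair of formulas covers finite and infinite Fisher information: $\alpha_1$ is governed by the Chernoff divergence and $\alpha_2$ by the fidelity.

We have not determined the exponents when \eqref{H} fails, or those of mixed states with $C_\epsilon>R_0$. States of infinite rank are covered only with the auxiliary particle. Our measurements are collective, and we make no claim about their efficient implementation.

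\appendix

\section{Convolutions without exponential moments}\label{A}

\begin{lem}\label{conv}
If the density $f$ satisfies \eqref{H}, then $f_n=f^{*n}$ satisfies \eqref{qi}.
\end{lem}

\begin{proof}
We first show that, for each $B>0$ and all large $k$,
\begin{equation}\label{low}
f^{*k}(p)\ge e^{-k}\qquad\text{for almost all }|p|\le Bk .
\end{equation}
The density $f*f$ dominates the nonzero continuous function $\min\{f,1\}*\min\{f,1\}$. So it is bounded below by a positive constant on some cube $p_0+[-a,a]^d$. By induction there is $c_1\in(0,1)$ such that $f^{*2l}\ge c_1^l$ on $lp_0+\frac{l+1}2[-a,a]^d$ for every $l\ge1$.

Take $l=\lfloor\lambda k\rfloor$, where $0<\lambda<1/4$ and $c_1^\lambda\ge e^{-1/2}$. Let $S_j$ be a sum of $j$ independent vectors with density $f$. Then
\[
f^{*k}(p)\ge e^{-k/2}\Pr\bigl\{S_{k-2l}\in p-lp_0+\tfrac l2[-a,a]^d\bigr\}.
\]
Cram\'er's lower bound holds with no moment assumption \cite[Corollary 6.1.6]{DZ}. It states that, for every open set $G$,
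\[
\liminf_{j\to\infty}\frac1j\log\Pr\{S_j/j\in G\}\ge-\inf_{x\in G}\sup_s\Bigl(s\cdot x-\log\int e^{s\cdot p}f\,dp\Bigr).
\]
By \eqref{H}, the right side is $0$ for every nonempty $G$. After division by $k-2l$, the cubes above have bounded centers and side lengths bounded below. So each contains a member of a fixed finite collection of open balls. This proves \eqref{low}.

Now write $f=u+v$ with $u,v\ge0$, where $u$ is bounded with bounded support and $2(\int v)^{1/2}\le e^{-R'}$. In the expansion
\[
f^{*n}=\sum_j\binom nju^{*(n-j)}*v^{*j},
\]
the terms with $j>n/2$ have total mass at most $e^{-R'n}$. Put $k=\lfloor\eta n\rfloor$ with $0<\eta\le1/6$. For $j\le n/2$,
\[
\binom nj\Big/\binom{n-k}j=\prod_{i=0}^{k-1}\frac{n-i}{n-j-i}\le3^k .
\]
So the remaining terms have sum at most $3^ku^{*k}*f^{*(n-k)}$.

The function $u^{*k}$ is bounded by $\|u\|_\infty$ and is supported in a ball of radius $O(k)$. Also $|q|\le Kn=O(k)$. Hence \eqref{low} gives $u^{*k}(p)\le\|u\|_\infty e^kf^{*k}(p-q)$. The remaining terms are therefore at most $\|u\|_\infty(3e)^kf^{*n}(p-q)$. Choosing $\eta$ with $\eta\log(3e)<\zeta$ proves \eqref{qi}.
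\end{proof}

\section{Auxiliary lemmas}\label{B}

\begin{lem}\label{supp}
If $\int e^{s\cdot p}f\,dp<\infty$, then the support $F$ of the position distribution of $\rho$ is invariant under translation by $ts$ for all real $t$.
\end{lem}

\begin{proof}
Let $\psi$ be an eigenvector of $\rho$ with nonzero eigenvalue, and let $\xi\in\cH$ have compact support disjoint from $F$. The function $\langle\xi,\psi_{zs}\rangle$ is continuous on $0\le\operatorname{Im}z\le1/2$, analytic inside, and zero for small real $z$. By the reflection principle it vanishes identically. So every $\psi_{ts}$ is supported in $F$, which gives $F+ts\subset F$ for all real $t$.
\end{proof}

The next lemma is the banded case of the decomposition in \cite{AHMR}, with operator entries.

\begin{lem}\label{band}
Let $\theta_1<\dots<\theta_m$. Let $A\ge cI$ be a block matrix, where $c>0$ and $A_{jk}=0$ for $|\theta_j-\theta_k|>w$. Then $A=\sum_iA^i$, where $A^i\ge0$ is supported on the indices $j$ with $\theta_j\in[\theta_i,\theta_i+w]$.
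\end{lem}

\begin{proof}
Put $A^1=[A_{j1}A_{11}^{-1}A_{1k}]_{j,k}$. It is positive and has the required support. The matrix $A-A^1$ has zero first row and column. Its remaining part is the Schur complement, which again satisfies both hypotheses. Continue by induction.
\end{proof}

\begin{lem}\label{local}
Let $d=1$, and let $\rho$ have finite rank. Let $P_t$ be the projection onto the range of $\rho_t$, and put $\ell(t)=\Tr\rho(I-P_t)$.
\begin{itemize}
\item[(a)] If $\int p^2f\,dp=\infty$, then $\ell(t)\sim C(t)\sim\Delta(t)$ as $t\to0$.
\item[(b)] If $\int p^2f\,dp<\infty$, then $\rho_t$ is continuously differentiable in trace norm and has a bounded SLD. Moreover $C(t)\sim I_{WY}t^2$, $\Delta(t)\sim Jt^2/4$, and $4I_{WY}>J/2>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $X_t=(U_t-I)\sqrt\rho$. Then $\|X_t\|_2^2=\int|e^{-itp}-1|^2f\,dp$ is even in $t$, and $|t|=o(\|X_t\|_2)$ by Fatou's lemma. For every $B>0$,
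\[
\|P_0X_t\|_2\le B|t|+\|P_01\{|H|>B\}\|\,\|X_t\|_2 .
\]
Since $P_0$ has finite rank, the operator norm on the right tends to $0$ as $B\to\infty$. So $\|P_0X_t\|_2=o(\|X_t\|_2)$, and
\[
\ell(-t)=\|(I-P_0)X_t\|_2^2\sim\|X_t\|_2^2 .
\]
Next, $e^{-\Delta(t)/2}\ge\operatorname{Re}\Tr\rho U_t=1-\|X_t\|_2^2/2$, so $\Delta(t)\le(1+o(1))\ell(t)$. Letting $s\to1$ in the definition of $C$ gives $C(t)\ge-\log(1-\ell(t))\ge\ell(t)$. Together with $C\le\Delta$, this proves (a).

(b) The range of $\rho$ lies in the domain of $H$, which gives the differentiability. The derivative $-i[H,\rho]$ has finite rank, and its compression to $\ker\rho$ vanishes. So the equation $\rho L+L\rho=-2i[H,\rho]$ has a self-adjoint solution of finite rank. The expansion $\Delta(t)=Jt^2/4+o(t^2)$, with $J=\Tr\rho L^2$, is the standard relation between fidelity and SLD information \cite[Lemma 3]{H02}.

Let $p_i$ and $\psi_i$ ($i\le r$) be the nonzero eigenvalues and their eigenvectors. Each $\langle\psi_i,U_t\psi_j\rangle$ is twice continuously differentiable. So, uniformly in $s\in(0,1)$,
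\[
\Tr\rho^s\rho_t^{1-s}=1-t^2\Bigl(\Tr\rho H^2-\sum_{i,j\le r}p_i^sp_j^{1-s}|H_{ij}|^2\Bigr)+o(t^2).
\]
The last sum is convex in $s$ and symmetric about $1/2$, so it is least at $s=1/2$. Hence $C(t)=I_{WY}t^2+o(t^2)$.

Finally, in a complete eigenbasis of $\rho$,
\[
4I_{WY}=2\sum_{p_i\ne p_j}(\sqrt{p_i}-\sqrt{p_j})^2|H_{ij}|^2,\qquad
\frac J2=\sum_{p_i\ne p_j}\frac{(\sqrt{p_i}+\sqrt{p_j})^2}{p_i+p_j}(\sqrt{p_i}-\sqrt{p_j})^2|H_{ij}|^2 .
\]
The fraction lies in $[1,2)$. Some term is nonzero, because $H$ has no eigenvectors and so cannot commute with $\rho$. Thus $4I_{WY}>J/2>0$.
\end{proof}

\end{document}
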